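\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE \bf
The Dimension-Free Noise Exponent of Off-Policy Continuous-Time LQR Learning for Prestabilized Plants
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}

We determine how accurately the continuous-time linear quadratic regulator can be learned from one noisy trajectory when the state dimension is unrestricted. The plant has a fixed number of inputs, is prestabilized by a known gain, and satisfies uniform norm bounds and a resolvent bound outside a known stable convex region. It is excited by a bounded signal that is constant on intervals of length $T$. Accuracy is the excess cost of a static gain under disturbances that enter with the input. For state samples with errors of size $\eps$, and a region below the Nyquist frequency, we prove that the minimax excess cost is $\eps^{2\theta+o(1)}$, where $1-\theta$ is a harmonic measure determined by the region and by $T$. The exponent satisfies $0<\theta<1$, however small $T$ is. Above the Nyquist frequency, the minimax excess cost does not tend to zero. Recording also the integrals of the state has exactly the effect of halving $T$, both on the exponent and on this threshold. Every exponent below the optimal one is attained by an off-policy algorithm that uses $\mathcal{O}(\log(1/\eps))$ intervals of data and requires neither controllability nor state data of full rank.

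\end{abstract}

\section{INTRODUCTION}

Reinforcement learning methods for the continuous-time linear quadratic regulator (LQR) problem replace the model in Kleinman's iteration \cite{Kle} by measurements \cite{Vra,JiJi}. Off-policy methods do so with a single batch of data. Lopez and M\"uller \cite{LoMu} showed that a particularly simple batch is enough. They apply a piecewise constant input that is persistently exciting in the sense of \cite{Wil}, and record the increment and the integral of the state over each interval. If the plant is controllable, the interval length is non-pathological and the data are exact, their algorithm converges to the optimal gain.

It is also reported in \cite{LoMu} that the method runs into difficulties for large plants, because the data matrix becomes ill-conditioned. A better selection of its columns is suggested as a remedy. However, the singular values of Gramians of stable plants with few inputs often decay exponentially \cite{Pen,BeTo}. For the plants studied here, this decay affects every bounded input and every column selection (Remark~\ref{remcond}). Thus, the state data of a large plant are rank deficient at any practical precision. This raises the question of how good a controller such data can provide, regardless of the algorithm.

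The available noise analyses do not answer this question. In discrete time, the guarantees in \cite{DeTe,DoTeDe} assume data of full rank and a sufficient signal-to-noise ratio. Without prior information, the tolerable noise level for a stable plant is limited by the smallest singular value of its controllability matrix \cite{PeDi}. Prior knowledge permits stabilization from exact, rank deficient data \cite{Sha}. The closest result to ours is that of Perdomo et al.\ \cite{Per}. For discrete-time plants of arbitrary dimension, and given a coarse initial model, they bound the excess cost by the prediction error raised to the power $2-o(1)$. Hence, the usual quadratic dependence on the error survives in that setting. For continuous-time plants observed at discrete times, the bounds in \cite{Bas,YaZh} contain a discretization error, which is avoided in \cite{Zho} at a suitably chosen sampling period. These three works consider a fixed state dimension.

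This paper shows that the quadratic dependence does not survive in continuous time, and finds the exponent that replaces it. We consider prestabilized plants of all dimensions, with a fixed number of inputs, uniform norm bounds, and a resolvent bound outside a convex set $\Omega$ in the open left half-plane. Performance is the excess cost of a static gain under input disturbances. Let $\beta$ be the largest frequency in $\Omega$, and let $T$ be the interval length. Set $q=1$ for sampled states, and $q=2$ for the data of \cite{LoMu}. We prove the following.
\begin{itemize}
\item If $\beta T<q\pi$, the minimax excess cost at noise level $\eps$ is $\eps^{2\theta+o(1)}$. Here $1-\theta\in(0,1)$ is the harmonic measure at the origin of $\{e^{\lambda T/q}:\lambda\in\Omega\}$ in the unit disk. The lower bound covers all adaptive experiments with bounded inputs of hold time $T$, of any length.
\item If $\beta T>q\pi$, the minimax excess cost stays bounded away from zero.
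\item If $\beta T<q\pi$, and $N$ intervals are observed with independent centered errors of bounded total variance, the minimax rate is $N^{-\theta+o(1)}$.
\end{itemize}
The upper bounds are obtained by an algorithm that consists of two ridge regressions and an LQR problem of size $\mathcal{O}(\log(1/\eps))$.

Several ideas in the proofs have a history. Harmonic measure governs the conditioning of analytic continuation \cite{DeTo,TrBIT}, and related extremal problems give minimax rates in statistics \cite{PoSuWu}. The instability of approximation from equispaced samples is studied in \cite{PlTrKu}. For band-limited signals on the whole line, derivative samples halve the necessary sampling rate \cite{JaFo}. Regression on fixed filters is standard in identification \cite{Wah}. Our main technical steps are a sharp inequality for values and derivatives sampled on a half-line, and a reduction that turns its extremal functions into plants that no single gain controls well.

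Section~\ref{secprel} formulates the problem and defines the exponent. Section~\ref{secalg} develops the algorithm, and Section~\ref{seclow} proves the matching lower bound. Random errors, the choice of $T$ and the computational effort are discussed in Section~\ref{secprac}. Section~\ref{secconc} contains the conclusions.

\section{PRELIMINARIES}
\label{secprel}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to signals on $[0,\infty)$, and $*$ denotes convolution. The open unit disk is $\mathbb{D}$.

\subsection{The plants and the excess cost}

Consider the system and the cost
\begin{equation*}
\dot x=Ax+Bu,\qquad \int_0^\infty\left(x^\top Qx+u^\top Ru\right)dt,
\end{equation*}
with $x\in\mathbb{R}^n$ and $u\in\mathbb{R}^m$. As usual in policy iteration, a stabilizing gain $K_0$ is available. Let $A_0=A-BK_0$.

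A set $\Omega\subset\mathbb{C}$ is \emph{admissible} if it is compact and convex, has nonempty interior, is symmetric about the real axis, and lies in the open left half-plane. Its bandwidth is $\beta(\Omega)=\max_{\lambda\in\Omega}|\im\lambda|$.

\begin{defn}
Fix an admissible set $\Omega$, a number $M>1$ and the input dimension $m$. The class $\mathcal{P}$ consists of all $(A,B,Q,R,K_0)$, of any state dimension $n$, such that
\begin{gather}
\|(sI-A_0)^{-1}\|\le \frac{M}{\operatorname{dist}(s,\Omega)}\quad\text{for all } s\notin\Omega,\label{resolvent}\\
\|B\|\le M,\qquad M^{-1}I\preceq R\preceq MI,\nonumber\\
M^{-1}K_0^\top K_0\preceq Q\preceq MI.\label{weights}
\end{gather}
\end{defn}

Condition (\ref{resolvent}) holds if $\Omega$ contains the numerical range of $A_0$. It also holds if $\Omega$ contains the spectrum and $A_0$ has an eigenvector basis with condition number at most $M$. Controllability is not assumed. If $K_0=0$, the first inequality in (\ref{weights}) only requires $Q\succeq0$. In general, it makes $(A,Q^{1/2})$ detectable. Hence, the Riccati equation has a stabilizing solution $P^*$, with optimal gain $K^*=R^{-1}B^\top P^*$.

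For a stabilizing gain $K$, let $x_0^\top P_Kx_0$ be the cost of $u=-Kx$ from $x_0$. Completing the square along this trajectory gives
\begin{equation}
x_0^\top(P_K-P^*)x_0=\|R^{1/2}(K-K^*)x\|_2^2.
\label{gap}
\end{equation}
The \emph{excess cost} of $K$ is
\begin{equation*}
\mathcal{E}(K):=\operatorname{tr}\left(B^\top(P_K-P^*)B\right),
\end{equation*}
and $\mathcal{E}(K):=\infty$ if $K$ is not stabilizing. This is the loss in average cost when unit white noise is added to the input. Remark~\ref{remall} explains why a restriction of this kind is necessary.

\subsection{The data and the learning problem}

Fix $T>0$. From an unknown state with $|x(0)|\le M$, the plant is driven by $u=-K_0x+v$, where
\begin{equation*}
v(t)=\mu_k\ \text{ for } kT\le t<(k+1)T,\qquad |\mu_k|\le1,
\end{equation*}
and $k=0,\ldots,N-1$. Following \cite{LoMu}, let $\tilde X$ and $X$ be the matrices whose $k$th columns are, respectively,
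\begin{equation*}
x((k+1)T)-x(kT)\quad\text{and}\quad\int_{kT}^{(k+1)T}x(t)\,dt.
\end{equation*}
Data of type $q=1$ consist of $\tilde X$, which requires only state samples. Data of type $q=2$ consist of $\tilde X$ and $X$. They also determine the integrated input used in \cite{LoMu}. Each column is observed with an error of norm at most $\eps$.

A \emph{learner} knows $\Omega,M,T,Q,R,K_0$ and $\eps$. It selects each $\mu_k$ from the past observations, stops after finitely many intervals, and returns a gain $K\in\mathbb{R}^{m\times n}$. The minimax excess cost is
\begin{equation*}
\mathcal{R}_q(\eps):=\inf_{\text{learners}}\ \sup\ \mathcal{E}(K),
\end{equation*}
where the supremum is over $\mathcal{P}$, the initial state and the errors.

Let $H_L(\mu)$ be the Hankel matrix whose columns stack $\mu_k,\ldots,\mu_{k+L-1}$, for $k=0,\ldots,N-L$. Our algorithm accepts any input with
\begin{equation}
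H_L(\mu)H_L(\mu)^\top\succeq\frac{N}{(m+1)L}\,I.
\label{pe}
\end{equation}
An example is a pulse sequence as in \cite{AlLoMu}. Take $N=(m+1)L-1$, let $\mu_{jL-1}$ be the unit vector $e_j$ for $j=1,\ldots,m$, and let all other $\mu_k$ vanish. Then $H_L(\mu)$ is a permutation matrix.

\subsection{The exponent}

\begin{defn}
\label{defth}
Let $\Omega$ be admissible, and let $\tau>0$ satisfy $\beta(\Omega)\tau<\pi$. Set $E=\{e^{\lambda\tau}:\lambda\in\Omega\}\subset\mathbb{D}\setminus(-1,0]$. Let $\omega$ be the continuous function on $\overline{\mathbb{D}}$ that equals $1$ on $E$, vanishes on the unit circle, and is harmonic on $\mathbb{D}\setminus E$. We define
\begin{equation*}
\theta_\Omega(\tau):=1-\omega(0)\in(0,1).
\end{equation*}
\end{defn}

\begin{lem}
\label{lemom}
The following properties hold.
\begin{itemize}
\item[(i)] $\omega(re^{i\psi})$ is even in $\psi$ and nonincreasing for $\psi\in[0,\pi]$.
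\item[(ii)] $\omega(-r)\le\omega(0)$ for $0\le r\le1$.
\item[(iii)] If $\vartheta<\theta_\Omega(\tau)$, then $\Omega$ lies in the interior of an admissible polygon $\Pi$ with $\beta(\Pi)\tau<\pi$ and $\theta_\Pi(\tau)>\vartheta$.
\end{itemize}
\end{lem}
\begin{proof}
Evenness follows from the symmetry of $E$. For $0<\psi_0<\pi$, let $z'$ be the reflection of $z$ in the line through $0$ and $e^{i\psi_0}$. Let $D$ be the half-disk bounded by this line that contains $(0,1)$. By convexity and symmetry of $\Omega$, a circle about $0$ can meet $E$ only in an arc centered on the positive axis. Thus, $z\in D$ and $z'\in E$ imply $z\in E$. The function $\omega(z')-\omega(z)$ is therefore harmonic on $D\setminus E$, nonpositive on $D\cap E$, and zero on $\partial D$. The maximum principle gives (i).

By (i), $\omega(-r)$ is at most the mean of $\omega$ over $|z|=r$. Since $\omega$ is superharmonic in $\mathbb{D}$, (ii) follows.

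Finally, let $0<\eta<1$. If $\Pi\supset\Omega$ is close enough to $\Omega$, then $\omega\ge1-\eta$ on $e^{\tau\Pi}$. The maximum principle yields $(1-\eta)(1-\theta_\Pi(\tau))\le\omega(0)$, which proves (iii).
\end{proof}

We also use the \emph{two-constants theorem} \cite{Ran}. Let a subharmonic function be bounded above on a domain. Suppose that it is at most $m_1$ on one part of the boundary and at most $m_2$ on the rest. Then it is at most $wm_1+(1-w)m_2$ inside, where $w$ is the harmonic measure of the first part.

\subsection{Conventions and exponential sums}

Rescaling time replaces $\Omega$ by $T\Omega$, and changes $B$, the cost and the error bounds by constant factors. We therefore take $T=1$ in all proofs and in Lemmas~\ref{lemsamp}--\ref{lemtwo}. The letter $c$ denotes positive constants that may change from line to line. They depend only on $\Omega,M,m,T$ and the chosen exponents and polygons, and never on $n$, $N$, $\eps$ or the plant.

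An \emph{exponential sum on $\Omega$} is a finite sum $h(t)=\sum_jh_je^{\lambda_jt}$ with distinct $\lambda_j\in\Omega$. Its Laplace transform is $\hat h$, and we define $\|h\|_*=\sum_j|h_j|$ and
\begin{equation*}
S_1(h)=\sum_{k=0}^\infty|h'(k)|,\qquad S_2(h)=S_1(h)+\sum_{k=0}^\infty|h(k)|.
\end{equation*}
It helps to think of $h''$ as an impulse response. Then $S_q(h)$ measures the part of it that is visible in data of type $q$.

Let $\phi$ be a rational function whose poles in $\overline{\mathbb{D}}$ are simple poles $z_j\in\mathbb{D}\setminus(-1,0]$, with residues $\phi_j$. Integrating $z^t\phi(z)$, with the principal branch, along the boundary of the slit disk gives, for $\re t>-1$,
\begin{multline}
\sum_j\phi_jz_j^t=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\psi(t+1)}\phi(e^{i\psi})\,d\psi\\
+\frac{\sin\pi t}{\pi}\int_0^1r^t\phi(-r)\,dr.
\label{keyhole}
\end{multline}

\section{AN ALGORITHM FOR PLANTS OF ARBITRARY DIMENSION}
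\label{secalg}

We first bound an impulse response in terms of its samples. We then approximate all plants in $\mathcal{P}$ with one bank of filters, and combine these two results into an algorithm.

\subsection{A sampling inequality on the half-line}

\begin{lem}
\label{lemsamp}
Let $q\in\{1,2\}$, let $\Pi$ be admissible with $\beta(\Pi)<q\pi$, and let $0<\vartheta<\theta_\Pi(1/q)$. Every exponential sum $h$ on $\Pi$ with $\|h\|_*\le1$ and $S_q(h)\le\eps$, where $0<\eps\le1$, satisfies
\begin{equation*}
\sup_{t\ge0}|h''(t)|\le c\,\eps^{\vartheta}.
\end{equation*}
\end{lem}
\begin{proof}
By Lemma~\ref{lemom}(iii), choose a polygon $\Pi'$ with $\Pi$ in its interior and $\theta_{\Pi'}(1/q)>\vartheta$. Let $\omega$ be the function of Definition~\ref{defth} for $\Pi'$ and $\tau=1/q$. By Cauchy's estimate, it suffices to bound $h$ or $h'$ by $c\eps^\vartheta$ on the half-strip
\begin{equation*}
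\mathcal{S}=\{t:\re t\ge-1/2,\ |\im t|\le1/2\}.
\end{equation*}

For $q=1$, let $\phi(z)=\sum_jh_j\lambda_j/(z-e^{\lambda_j})$. On the unit circle, $\phi(z)=\sum_kh'(k)z^{-k-1}$, so $|\phi|\le\eps$ there. On the boundary of $e^{\Pi'}$, we have $|\phi|\le c$. The two-constants theorem and Lemma~\ref{lemom}(ii) give $|\phi(-r)|\le c\eps^{1-\omega(-r)}\le c\eps^\vartheta$. Now (\ref{keyhole}) bounds $h'$ on $\mathcal{S}$.

For $q=2$, assume $h\neq0$, write $s=\sigma+i\nu$ and define
\begin{equation*}
F_l(s)=\sum_j\frac{h_j\lambda_j^l}{1-e^{\lambda_j-s}},\qquad G(s)=F_1(s)-sF_0(s).
\end{equation*}

\emph{Step 1: properties of $G$.} For $\sigma\ge0$,
\begin{equation}
G(s)=\sum_{k\ge0}\left(h'(k)-sh(k)\right)e^{-sk}.
\label{gseries}
\end{equation}
The $j$th term of $G$ has a removable singularity at $\lambda_j$. Thus, all poles of $G$ lie in the sets $\Pi+2\pi il$ with $l\neq0$. Since $F_0$ and $F_1$ have period $2\pi i$,
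\begin{equation}
G(s)=2G(s-2\pi i)-G(s-4\pi i).
\label{gdiff}
\end{equation}

Let $\tilde\omega(s)=\omega(-e^{s/2})$ for $\sigma\le0$. This function has period $4\pi i$, vanishes for $\sigma=0$, equals $1$ on $\Pi'+2\pi i+4\pi i\mathbb{Z}$, and is harmonic elsewhere. By Lemma~\ref{lemom}, it is even in $\nu$, nondecreasing for $\nu\in[0,2\pi]$, and at most $\omega(0)$ on the real axis. It tends to $\omega(0)$ uniformly as $\sigma\to-\infty$. We can therefore fix $a$ large, with $\Pi'\subset\{\sigma>-a\}$, and then $\eta>0$ small, such that
\begin{equation}
1-\tilde\omega(s)\ge\vartheta+\eta a\quad\text{if }\sigma=-a\text{ or }\nu=0.
\label{choice}
\end{equation}

Let $G_a$ be the maximum of $|G|$ for $\sigma=-a$, $|\nu|\le2\pi$. The identity $2\pi iF_0(s)=G(s-2\pi i)-G(s)$, used for $0\le\nu\le2\pi$, shows that $|F_0|,|F_1|\le cG_a$ on $\sigma=-a$. As functions of $z=e^s$, both are analytic for $|z|\le e^{-a}$ and vanish at $0$. The Schwarz lemma gives
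\begin{equation}
|G(s)|\le c(1+|\sigma|)e^{\sigma}G_a,\qquad \sigma\le-a,\ |\nu|\le3\pi.
\label{left}
\end{equation}

\emph{Step 2: a weighted maximum.} Fix $b\in(0,1)$ with $b<2\pi-\beta(\Pi')$. Let $D_b$ be the half-strip $\sigma\le0$, $|\nu|\le2\pi+b$, with the interiors of $\Pi'\pm2\pi i$ removed. Define $D_0$ in the same way with $b=0$. With $\ell=\log(1/\eps)$, the function
\begin{equation*}
\Phi(s)=\log|G(s)|+\ell\left(1-\tilde\omega(s)+\eta\sigma\right)
\end{equation*}
is subharmonic in the interior of $D_b$. By (\ref{left}), it attains a maximum $\Phi_*$ on $D_0$. We prove that $\Phi_*\le c$ from three boundary estimates.

First, let $\mathcal{C}$ be the part of $\partial D_b$ on which $\sigma=0$ or $s\in\Pi'\pm2\pi i$. In the first case $|G|\le c\eps$ by (\ref{gseries}), and in the second case $|G|\le c$ and $\tilde\omega=1$. Hence, $\Phi\le c$ on $\mathcal{C}$.

Second, let $s\in D_b$ with $\nu\ge2\pi$. Then $s-2\pi i$ and $s-4\pi i$ belong to $D_0$, and
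\begin{equation*}
\tilde\omega(s-2\pi i)\le\tilde\omega(s-4\pi i)=\tilde\omega(s).
\end{equation*}
By (\ref{gdiff}), $\Phi(s)\le\Phi_*+\log3$. The case $\nu\le-2\pi$ is symmetric, so this bound holds on all of $D_b$.

Third, $\log G_a\le\Phi_*+\ell\eta a$. Thus, (\ref{left}) gives $\Phi\le\Phi_*+c-\ell$ for $\sigma\le-a':=-a-2/\eta$. We may assume that $\ell$ exceeds this constant, since the lemma is trivial for bounded $\ell$. The maximum is then attained in $D_0\cap\{\sigma\ge-a'\}$.

Now consider the interior of $D_b\cap\{\sigma\ge-a'-1\}$. The compact set $D_0\cap\{\sigma\ge-a'\}$ has positive distance from the part of its boundary outside $\mathcal{C}$. On this compact set, the harmonic measure $w$ of $\mathcal{C}$ is continuous and positive, and hence bounded below independently of $h$ and $\eps$. At the maximum point, the two-constants theorem gives
\begin{equation*}
\Phi_*\le wc+(1-w)(\Phi_*+\log3).
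\end{equation*}
Therefore, $\Phi_*\le c$. Together with (\ref{choice}) and (\ref{left}), this yields
\begin{equation}
|G(\sigma)|\le c\,\eps^\vartheta(1+|\sigma|)e^\sigma,\qquad\sigma\le0.
\label{greal}
\end{equation}

\emph{Step 3: recovery of $h$.} For $-1<\re t<0$, expansion in geometric series gives
\begin{equation*}
\int_{-\infty}^\infty\frac{y\,e^{yt}}{1-e^{-y}}\,dy=\sum_{k\in\mathbb{Z}}\frac1{(t-k)^2}=\frac{\pi^2}{\sin^2\pi t}.
\end{equation*}
Since $|\im\lambda_j|<2\pi$, the line of integration can be shifted by $-\lambda_j$. Hence, $\int_{\mathbb{R}}G(\sigma)e^{\sigma t}d\sigma=-\pi^2h(t)/\sin^2\pi t$. Inserting (\ref{gseries}) for $\sigma\ge0$, we obtain
\begin{multline*}
h(t)=\frac{\sin^2\pi t}{\pi^2}\Bigg[\sum_{k\ge0}\left(\frac{h(k)}{(t-k)^2}+\frac{h'(k)}{t-k}\right)\\
-\int_{-\infty}^0G(\sigma)e^{\sigma t}\,d\sigma\Bigg].
\end{multline*}
This identity extends analytically to $\re t>-1$. By (\ref{greal}) and $S_2(h)\le\eps$, it gives $|h|\le c\eps^\vartheta$ on $\mathcal{S}$.
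\end{proof}

\subsection{A filter bank that does not depend on the plant}

\begin{lem}
\label{lemfilt}
Let $\Pi$ be an admissible polygon with $\Omega$ in its interior. There is $\gamma>0$ with the following property. For each integer $d\ge1$, there are a real normal matrix $\Lambda$ of size at most $cd$, with spectrum in $\Pi$, and a real matrix $\Gamma$ with $\|\Gamma\|_F\le c$, such that every plant in $\mathcal{P}$ satisfies
\begin{equation*}
\|e^{A_0t}B-Ce^{\Lambda t}\Gamma\|\le ce^{-\gamma(d+t)},\qquad t\ge0,
\end{equation*}
for some real $C$ with $\|C\|_F\le c$. Moreover, $\|A_0\|\le c$ and $\|e^{A_0t}\|+\|e^{\Lambda t}\|\le ce^{-\gamma t}$.
\end{lem}
\begin{proof}
We have
\begin{equation*}
e^{A_0t}=\frac1{2\pi i}\oint_{\partial\Pi}e^{\lambda t}(\lambda I-A_0)^{-1}d\lambda.
\end{equation*}
By (\ref{resolvent}), for small $\gamma$ the integrand is analytic and bounded by $ce^{-\gamma t}$ in a fixed neighborhood of $\partial\Pi$. This formula and its derivative at $t=0$ give the bounds on $A_0$.

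Apply Gauss--Legendre quadrature with $d$ nodes on each edge. It converges geometrically for bounded analytic integrands \cite[Thm.~19.3]{TrATAP}. After decreasing $\gamma$, the error is at most $ce^{-\gamma(d+t)}$. Let $\lambda_j$ be the nodes and $w_j$ the weights, including the factor $1/(2\pi i)$. The sum $\sum_j|w_j|$ is the perimeter of $\Pi$ divided by $2\pi$. Let $\Lambda$ have diagonal blocks $\lambda_jI_m$, and let $\Gamma$ and $C$ have the blocks
\begin{equation*}
|w_j|^{1/2}I_m\quad\text{and}\quad w_j|w_j|^{-1/2}(\lambda_jI-A_0)^{-1}B.
\end{equation*}
The nodes and weights are symmetric under conjugation. Thus, a fixed unitary transformation makes all three matrices real.
\end{proof}

\begin{rem}
\label{remcond}
Apply Lemma~\ref{lemfilt} with $x(0)$ appended to $B$. Every column of the exact matrix $X$ is then within $ce^{-\gamma d}$ of one subspace of dimension at most $cd$. Take the largest $d$ for which this bound is less than $n$. It follows that any $n+m$ columns of the input-state data matrix of \cite{LoMu} form a matrix with smallest singular value at most $ce^{-n/c}$. This holds for every plant in $\mathcal{P}$ and every input with $|\mu_k|\le1$.
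\end{rem}

\subsection{The data-based algorithm}

Let $\beta(\Omega)T<q\pi$ and fix $0<\vartheta<\theta_\Omega(T/q)$. Choose $\Pi$ as in Lemma~\ref{lemom}(iii). In units with $T=1$, set
\begin{equation*}
L=d=\lceil\gamma^{-1}\log(1/\eps)\rceil,\qquad\delta=\eps^\vartheta,
\end{equation*}
and take $\Lambda$ and $\Gamma$ from Lemma~\ref{lemfilt}. Algorithm~1 first expresses the state in terms of the filtered input. It then computes optimal trajectories of the filter, and fits a static gain to them. It never estimates $A$ or $B$.

\begin{figure}[h]
\hrule
{\bf Algorithm 1: Dimension-free off-policy LQR}
{\hrule \small
\begin{algorithmic}[1]
\State Apply an input that satisfies (\ref{pe}). Collect in $Y$ the observed columns with index $k\ge L-1$.
\State Solve $\dot z=\Lambda z+\Gamma v$, $z(0)=0$. Form $\Psi$ from $z$ in the same way as $Y$ is formed from $x$, and set
\begin{equation*}
C_e=Y\Psi^\top(\Psi\Psi^\top+N\eps^2I)^{-1}.
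\end{equation*}
\State With $\Lambda_e=\Lambda+\Gamma K_0C_e$, compute the optimal gain $F$ of the pair $(\Lambda_e,\Gamma)$ for the weights $C_e^\top QC_e$ and $R$.
\State Compute the controllability Gramian $\Sigma$ of $(\Lambda_e-\Gamma F,\Gamma)$.
\State Return
\begin{equation*}
K=F\Sigma\,(C_e^\top C_e\Sigma+\delta^2I)^{-1}C_e^\top.
\end{equation*}
\end{algorithmic}
\hrule
}
\end{figure}

The problem in line 3 is stabilized by $K_0C_e$ and is detectable by (\ref{weights}). Thus, every line is well defined for arbitrary data.

\begin{thm}
\label{thup}
Let $q\in\{1,2\}$, $\beta(\Omega)T<q\pi$ and $0<\vartheta<\theta_\Omega(T/q)$. There are $c,\eps_0>0$, independent of $n$ and $N$, such that the following holds for $0<\eps\le\eps_0$, every plant in $\mathcal{P}$, every $|x(0)|\le M$ and all errors of size at most $\eps$. The gain $K$ of Algorithm~1 is stabilizing, $\|K\|+\|P_K\|\le c$, and
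\begin{equation*}
\mathcal{E}(K)\le c\,\eps^{2\vartheta}.
\end{equation*}
Moreover, $x_0^\top(P_K-P^*)x_0\le c\,\eps^{2\vartheta}\log(1/\eps)$ for every state $x_0$ that can be reached from rest by some signal $v$ with $\|v\|_2\le1$.
\end{thm}
\begin{proof}
\emph{Step 1: the first regression.} Let $C$ be as in Lemma~\ref{lemfilt}. Each column of $Y-C\Psi$ consists of a measurement error, a quadrature error and a free response after time $L-1$. Hence, its norm is at most $c\eps$. The matrix $C_e$ minimizes $\|Y-C'\Psi\|_F^2+N\eps^2\|C'\|_F^2$ over $C'$. Comparison with $C'=C$ shows that $D=C_e-C$ satisfies
\begin{equation}
\|D\|_F\le c,\qquad\|D\Psi\|_F\le c\,\eps\sqrt N.
\label{ridge}
\end{equation}

\emph{Step 2: the impulse response.} For a unit vector $\xi$, let $h(t)=\xi^\top D\Lambda^{-2}e^{\Lambda t}\Gamma$. Since $\Lambda$ is normal, each entry of this row is an exponential sum on $\Pi$ with $\|\cdot\|_*\le c$. We have $\xi^\top Dz=h''*v$. The increment and the integral of this signal over the $k$th interval are $\sum_{j=0}^k\tilde a_j\mu_{k-j}$ and $\sum_{j=0}^ka_j\mu_{k-j}$, where, for $j\ge1$,
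\begin{align*}
\tilde a_j&=h'(j+1)-2h'(j)+h'(j-1),\\
a_j&=h(j+1)-2h(j)+h(j-1).
\end{align*}
These coefficients are at most $ce^{-\gamma j}$, so the terms with $j\ge L$ contribute at most $c\eps$ to each sum. By (\ref{ridge}),
\begin{equation*}
\left|[\tilde a_{L-1}\ \cdots\ \tilde a_0]\,H_L(\mu)\right|\le c\,\eps\sqrt N.
\end{equation*}
Then (\ref{pe}) gives $\sum_{j<L}|\tilde a_j|^2\le cL\eps^2$. Since $h'(k)=\sum_{j>k}(j-k)\tilde a_j$, we obtain
\begin{equation*}
\sum_{k\ge0}|h'(k)|\le\sum_{j\ge1}j^2|\tilde a_j|\le cL^3\eps.
\end{equation*}
If $q=2$, the same argument applies to $a_j$ and $h(k)$.

Use Lemma~\ref{lemsamp} with an exponent $\vartheta'\in(\vartheta,\theta_\Pi(1/q))$. As $\xi$ was arbitrary,
\begin{equation*}
\|De^{\Lambda t}\Gamma\|\le c\min\{(L^3\eps)^{\vartheta'},e^{-\gamma t}\}.
\end{equation*}
Consequently, $g(t)=e^{A_0t}B$ and $g_e(t)=C_ee^{\Lambda t}\Gamma$ satisfy
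\begin{equation}
\|g-g_e\|_1+\|g-g_e\|_2\le c\delta.
\label{gclose}
\end{equation}

\emph{Step 3: the optimal trajectories.} Start the plant at $Be_j$. As a function of $v=u+K_0x\in L^2$, the cost is $\|y+\mathcal{T}v\|_2^2$, where
\begin{equation*}
y=\begin{bmatrix}Q^{1/2}ge_j\\-R^{1/2}K_0ge_j\end{bmatrix},\quad
\mathcal{T}v=\begin{bmatrix}Q^{1/2}g*v\\R^{1/2}(v-K_0g*v)\end{bmatrix}.
\end{equation*}
The inequality $|u+K_0x|^2\le2M(x^\top Qx+u^\top Ru)$ gives $\mathcal{T}^*\mathcal{T}\succeq I/(2M)$. The same statements hold for the problem in line 3, started at $\Gamma e_j$, with $g_e$ in place of $g$. The minimizer is $-(\mathcal{T}^*\mathcal{T})^{-1}\mathcal{T}^*y$, and $y$ and $\mathcal{T}$ are bounded by $c$. Thus, (\ref{gclose}) implies that the two minimizers differ by at most $c\delta$ in $L^2$.

Let $A_*=A-BK^*$. Collect the optimal trajectories for $j=1,\ldots,m$ in the matrices $x^*=e^{A_*t}B$ and $z_e=e^{(\Lambda_e-\Gamma F)t}\Gamma$. Using (\ref{gclose}) again, we conclude that
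\begin{equation}
\|C_ez_e-x^*\|_2+\|Fz_e-K^*x^*\|_2\le c\delta.
\label{traj}
\end{equation}

\emph{Step 4: the second regression.} Since $\Sigma=\int_0^\infty z_ez_e^\top dt$, the gain $K$ minimizes
\begin{equation*}
\int_0^\infty\|(K'C_e-F)z_e\|_F^2\,dt+\delta^2\|K'\|_F^2
\end{equation*}
over $K'$. From $P^*\preceq P_{K_0}\preceq cI$, we have $\|K^*\|_F\le c$. By (\ref{traj}), the objective at $K^*$ is at most $c\delta^2$. Therefore, $\|K\|_F\le c$ and $\|(KC_e-F)z_e\|_2\le c\delta$. Using (\ref{traj}) once more,
\begin{equation*}
\Delta(t):=(K-K^*)e^{A_*t}B\quad\text{satisfies}\quad\|\Delta\|_2\le c\delta.
\end{equation*}

\emph{Step 5: stability and cost.} Along the optimal trajectory from any $x_0$, we have $\|v\|_2^2\le2Mx_0^\top P^*x_0$, and hence $\|x\|_2\le c|x_0|$. The solution of $A_*^\top W+WA_*=-I$ thus satisfies $I/(2\|A_*\|)\preceq W\preceq cI$. As $\|A_*\|\le c$, it follows that $\|e^{A_*t}\|\le ce^{-t/c}$. Splitting the integral at a multiple of $\log(1/\delta)$ gives, for small $\eps$,
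\begin{equation*}
\|\Delta\|_1\le c\delta\sqrt{\log(1/\delta)}\le1/2.
\end{equation*}
By the small-gain theorem, $A-BK=A_*-B(K-K^*)$ is Hurwitz.

Under the gain $K$, the signal $\zeta=(K-K^*)x$ satisfies $\zeta=\zeta_0-\Delta*\zeta$, where $\zeta_0=(K-K^*)e^{A_*t}x_0$. Then (\ref{gap}) gives
\begin{equation*}
x_0^\top(P_K-P^*)x_0\le4M\|\zeta_0\|_2^2.
\end{equation*}
This proves $\|P_K\|\le c$. The choices $x_0=Be_j$ prove $\mathcal{E}(K)\le c\delta^2$.

Finally, let $x_0$ be reached from rest at time $t_0$ with $\|v\|_2\le1$. That trajectory solves $\dot x=A_*x+Br$ on $[0,t_0]$, with $r=v+(K^*-K_0)x$. Extend $r$ by zero. Then $\|r\|_2\le c$ and $\zeta_0(t)=(\Delta*r)(t_0+t)$, so $\|\zeta_0\|_2\le c\|\Delta\|_1$.
\end{proof}

\begin{rem}
\label{remall}
No learner can be uniformly near-optimal for all initial states. Take distinct real $-\alpha_1,-\alpha_2\in\Omega$, $Q=I$, $R=1$, $K_0=0$ and
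\begin{equation*}
A_\pm=\begin{bmatrix}-\alpha_1&\pm b\\0&-\alpha_2\end{bmatrix},\qquad B=e_1,
\end{equation*}
with $b>0$ small. Both plants belong to $\mathcal{P}$ for $m=1$, and they give identical data from rest. Their optimal gains are $[k_1\ \ {\pm k_2}]$ with $k_2\neq0$.
\end{rem}

\section{OPTIMALITY OF THE EXPONENT}
\label{seclow}

We now construct impulse responses that are nearly invisible in the data, and show that they matter for the LQR problem.

\subsection{Extremal exponential sums}

For an exponential sum $h$ on $\Omega$ and a real point $-\alpha\in\Omega$, let
\begin{equation*}
p=|\hat h(\alpha)|,\qquad\bar p=\|h\|_1+\|h''\|_1\ge p.
\end{equation*}

\begin{lem}
\label{lemext}
Let $q\in\{1,2\}$, $\beta(\Omega)<q\pi$, $\theta=\theta_\Omega(1/q)$ and $c_0>0$. For small $\eps$, there are a real exponential sum $h$ on $\Omega$ with $\mathcal{O}(\log^2(1/\eps))$ terms and a real point $-\alpha\in\Omega$ such that
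\begin{equation*}
h(0)=h'(0)=0,\quad\|h\|_*\le c_0,\quad S_q(h)\le\eps/4,
\end{equation*}
and both $p$ and $\bar p$ equal $\eps^{\theta+o(1)}$.
\end{lem}
\begin{proof}
Take $E$ and $\omega$ from Definition~\ref{defth} with $\tau=1/q$. In this proof, $a\lesssim b$ means $a\le e^{o(d)}b$ as $d\to\infty$, uniformly in the running variables.

\emph{Step 1: a Blaschke product.} Write $[z,w]=(z-w)/(1-\bar wz)$. We use two classical facts \cite{Tsu,SaTo}. First, the Green equilibrium measure $\mu_E$ is a probability measure on $E$ with
\begin{equation*}
-\int\log\left|[z,w]\right|d\mu_E(w)=V\omega(z),\qquad z\in\overline{\mathbb{D}},
\end{equation*}
for a constant $V>0$. Second, if $z_1,\ldots,z_d\in E$ maximize $\prod_{j<k}|[z_j,z_k]|$, then their normalized counting measures converge weakly to $\mu_E$.

Let $\mathcal{B}(z)=\prod_j[z,z_j]$ and $\kappa=e^{-dV}$. Choose the least $d$ with $\kappa^q\le\eps$. Weak convergence, lower semicontinuity of the Green kernel and continuity of $\omega$ give
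\begin{equation}
|\mathcal{B}(z)|\lesssim\kappa^{\omega(z)}\ \text{ on }\overline{\mathbb{D}}.
\label{blaschke}
\end{equation}
The reverse inequality holds on each compact subset of $\overline{\mathbb{D}}\setminus E$, where the kernel is continuous. By extremality, and then by averaging the logarithm against $\mu_E$,
\begin{equation*}
|\mathcal{B}'(z_j)|\ge\prod_{k\neq j}|[z_j,z_k]|=\max_{z\in E}\prod_{k\ne j}|[z,z_k]|\ge\kappa.
\end{equation*}

For complex numbers with $|b_0|+|b_1|=1$, define
\begin{equation*}
\phi(z)=\frac{\kappa\,(b_0+b_1z)}{\mathcal{B}(z)},\qquad f(t)=\sum_j\phi_jz_j^t,
\end{equation*}
where $\phi_j$ is the residue of $\phi$ at $z_j$. Then $f$ is an exponential sum on $\Omega/q$ with $\|f\|_*\le d$. We have $|\phi|\le\kappa$ on the unit circle, and $|\phi(-r)|\lesssim\kappa^{1-\omega(-r)}\le\kappa^\theta$. By (\ref{keyhole}) and Cauchy's estimate,
\begin{equation}
|f(k)|\le\kappa,\qquad|f(t)|+|f'(t)|+|f''(t)|\lesssim\kappa^\theta
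\label{fbounds}
\end{equation}
for integers $k\ge0$ and real $t\ge0$. The last three quantities are also at most $cde^{-t/c}$. Thus, the sums over $k$ and the integrals over $t$ below cost only factors polynomial in $d$.

\emph{Step 2: $f$ is not smaller than $\kappa^\theta$.} The residue theorem in $\mathbb{D}$ gives
\begin{equation*}
f(-1)=-\phi(0)+\mathcal{O}(\kappa),\quad f(-2)=-\phi'(0)+\mathcal{O}(\kappa).
\end{equation*}
Since $|\mathcal{B}'(0)/\mathcal{B}(0)|\le cd$, one of $|\phi(0)|$ and $|\phi'(0)|$ is at least $\kappa/(cd|\mathcal{B}(0)|)$. As $\theta<1$, we obtain $\max\{|f(-1)|,|f(-2)|\}\gtrsim\kappa^\theta$.

Fix an interval $J=[\alpha_1,\alpha_2]$ of positive length with $-J\subset\Omega$, and a large number $a$. The formula $f(t)=\frac1{2\pi i}\oint_{|s|=4a}e^{st}\hat f(s)ds$ shows that $|\hat f(s_*)|\gtrsim\kappa^\theta$ at some point with $|s_*|=4a$. On the other hand, outside the rectangle $\mathcal{Q}=[-a,0]\times[-\pi,\pi]$,
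\begin{equation*}
\hat f(s)=\frac1{2\pi i}\oint_{\partial\mathcal{Q}}\frac{e^\lambda\phi(e^\lambda)}{s-\lambda}\,d\lambda.
\end{equation*}
Since $\omega(z)\le\omega(0)+c|z|$ near $0$, this gives $|\hat f|\lesssim\kappa^{\theta-ce^{-a}}$ on
\begin{equation*}
D=\{|s|>2a\}\cup\{\re s>\alpha_1/2\}.
\end{equation*}

The harmonic measure of $J$ in $D\setminus J$ is at least $1/(ca)$ at $s=4a$, by comparison with a Green function of the half-plane $\re s>\alpha_1/2$. By Harnack's inequality in $|s|>2a$, a bound of the same form holds at $s_*$. These constants do not depend on $a$. The two-constants theorem at $s_*$ now yields $\max_J|\hat f|\gtrsim\kappa^{\theta+cae^{-a}}$. As $a$ is arbitrary,
\begin{equation}
|\hat f(\alpha)|\gtrsim\kappa^\theta\quad\text{for some }\alpha\in J.
\label{flarge}
\end{equation}

\emph{Step 3: the case $q=1$.} Choose $b_0,b_1$ such that $\int_0^\infty f\,dt=0$, which is one homogeneous linear condition. Let $h(t)=-\int_t^\infty f$. Then $h(0)=0$, $h'=f$ and $\hat h(\alpha)=\hat f(\alpha)/\alpha$. Replace $h$ by its real or its imaginary part, whichever gives the larger $p$.

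\emph{Step 4: the case $q=2$.} Take $(b_0,b_1)=(1,0)$ and $h=|f|^2$. The exponents of $h$ are midpoints of points of $\Omega$, so they lie in $\Omega$. The Cauchy--Schwarz inequality gives $\hat h(\alpha)\ge\alpha|\hat f(\alpha)|^2$. Also, $|h(k)|\le\kappa^2$.

It remains to bound $h'(k)$. On the unit circle, $\phi=\kappa\overline{\mathcal{B}}$. By (\ref{keyhole}), $f(k)/\kappa$ is therefore the conjugate of the Taylor coefficient of $\mathcal{B}$ of index $k+1$. Cauchy's estimate, (\ref{blaschke}) and Lemma~\ref{lemom}(i) give
\begin{equation*}
|f(k)|\lesssim\kappa^{1+\omega(-r)}r^{-k}\quad\text{for all }r\in[1/d,1].
\end{equation*}
Differentiating (\ref{keyhole}) at $t=k$ gives
\begin{equation*}
|f'(k)|\lesssim\max_{1/d\le r\le1}\kappa^{1-\omega(-r)}r^k.
\end{equation*}
Here the range $r<1/d$ can be omitted because $\omega$ is continuous at $0$. Insert the maximizing $r$ in the first inequality and multiply. This gives $|h'(k)|\le2|f(k)f'(k)|\lesssim\kappa^2$.

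\emph{Step 5: normalization.} In both cases, (\ref{fbounds}), (\ref{flarge}) and the preceding steps show that
\begin{equation*}
\|h\|_*\lesssim1,\quad|h(0)|+S_q(h)\lesssim\eps,\quad\eps^\theta\lesssim p\le\bar p\lesssim\eps^\theta.
\end{equation*}
Subtract a combination of $e^{-\alpha_1t}$ and $e^{-\alpha_2t}$ to achieve $h(0)=h'(0)=0$. Its coefficients are $\lesssim\eps$, so these estimates persist because $\theta<1$. Finally, multiply $h$ by a suitable factor $e^{-o(d)}$. The result has at most $d^2+2$ terms.
\end{proof}

\subsection{Two plants without a common good gain}

Different impulse responses do not by themselves imply a lower bound, because one feedback gain might serve both plants. The next lemma excludes this, even for gains of arbitrarily large norm.

\begin{lem}
\label{lemtwo}
There is $c_0>0$ with the following property. Let $h$ be a real exponential sum on $\Omega$, let $-\alpha\in\Omega$ be real, and assume
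\begin{equation*}
h(0)=h'(0)=0,\quad\|h\|_*\le c_0,\quad0<\bar p^{\,2}\le c_0p.
\end{equation*}
Then there are two plants in $\mathcal{P}$ with $Q=I$, $R=I$ and $K_0=0$, and with one more state than $h$ has terms, such that:
\begin{itemize}
\item[(i)] from rest and under any common input with $|\mu_k|\le1$, their state samples and their data columns of type $q$ differ by at most $4S_q(h)$;
\item[(ii)] every gain $K$ has $\mathcal{E}(K)\ge p^2(p/\bar p)^8/c$ for one of them.
\end{itemize}
Both plants are controllable if $-\alpha$ is not an exponent of $h$.
\end{lem}
\begin{proof}
It suffices to consider $m=1$. Further columns of $B$ can be set to zero, and the corresponding rows of $K$ then only add cost. Write $h''(t)=\xi^\top e^{\Xi t}b$, where $\Xi$ is real and normal with the exponents of $h$ as eigenvalues, and $|\xi|^2=|b|^2\le c\|h\|_*$. Let $r=p/\bar p\le1$ and $\rho^2=c_0r$. Define
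\begin{equation*}
A_1=\begin{bmatrix}-\alpha&0\\0&\Xi\end{bmatrix},\quad B_1=\rho\begin{bmatrix}1\\b\end{bmatrix},\quad S=\begin{bmatrix}1&\xi^\top\\0&I\end{bmatrix},
\end{equation*}
and $A_2=SA_1S^{-1}$, $B_2=SB_1$. For small $c_0$, both plants belong to $\mathcal{P}$, since $A_1$ is normal and $\|S\|\|S^{-1}\|\le(1+|\xi|)^2\le M$. All modes of $\Xi$ are simple and excited by $b$, which gives the claim on controllability.

Under a common input, the states differ only in the first coordinate. With $h$ extended by zero to $t<0$, the difference is
\begin{equation*}
\rho\,(h''*v)(t)=\rho\sum_k\mu_k\left(h'(t-k)-h'(t-k-1)\right).
\end{equation*}
Taking values, increments and integrals over the intervals proves (i).

For (ii), let $G_j(s)=(sI-A_j)^{-1}B_j$ and $W_j=1+K_j^*G_j$, where $K_j^*$ is the optimal gain of plant $j$. Then
\begin{equation}
G_2(s)-G_1(s)=\rho s^2\hat h(s)e_1.
\label{gg}
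\end{equation}
The function $W_j$ has no zeros or poles in $\re s\ge0$, and equals $1$ at infinity. The return difference identity \cite{Kal} states that $|W_j(i\nu)|^2=1+|G_j(i\nu)|^2$. For real $s>0$, the Poisson formula thus gives $1\le W_j(s)\le c$ and
\begin{gather*}
\log\frac{W_2(s)}{W_1(s)}=\frac{s}{2\pi}\int_{\mathbb{R}}\frac{\nu^2}{s^2+\nu^2}\,\chi(\nu)\,d\nu,\\
\chi(\nu):=\frac1{\nu^2}\log\frac{1+|G_2(i\nu)|^2}{1+|G_1(i\nu)|^2}.
\end{gather*}
We have $|\hat h(i\nu)|\le\bar p/(1+\nu^2)$ and $|G_1(i\nu)|\le c\rho$, and the first entry of $G_1$ is $\rho/(s+\alpha)$. Hence,
\begin{equation*}
\chi(\nu)=-2\rho^2\re\frac{\hat h(i\nu)}{\alpha-i\nu}+\mathcal{O}\left(\frac{\rho^2\bar p\,(\rho^2+\bar p)}{1+\nu^2}\right).
\end{equation*}
Parseval's identity gives $\frac1{2\pi}\int\hat h(i\nu)(\alpha-i\nu)^{-1}d\nu=\hat h(\alpha)$. Since $\int s^2(s^2+\nu^2)^{-1}d\nu=\pi s$, we obtain
\begin{equation}
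\log\frac{W_2(s)}{W_1(s)}=-2\rho^2s\left[\hat h(\alpha)+\mathcal{O}\left(\bar p\,(s+\rho^2+\bar p)\right)\right].
\label{ww}
\end{equation}
The implied constants do not depend on $c_0$, as long as it is small. Let $s_0=c_0r^2\le\alpha$, and note that $\bar p\le c_0r$. For small $c_0$, (\ref{ww}) implies
\begin{equation}
|(W_2-W_1)(s_0)|\ge\rho^2s_0p,\quad|(W_2-W_1)(\alpha)|\le c\rho^2\bar p.
\label{wsep}
\end{equation}

Let $K$ have excess cost at most $\eta^2$ for both plants. We must prove $\eta\ge r^4p/c$. This is immediate if $\eta>\sqrt{s_0/2}$, so assume the contrary. By (\ref{gap}), the excess cost for plant $j$ is the squared $L^2$ norm of the signal with Laplace transform $1-W_j/(1+KG_j)$. At a real point $s>0$, this transform is at most $\eta/\sqrt{2s}$ in modulus. Therefore,
\begin{equation*}
|1+KG_j(s)-W_j(s)|\le c\eta/\sqrt s,\qquad s\ge s_0.
\end{equation*}
Subtract the two cases and use (\ref{gg}). With $k_1=Ke_1$, this gives
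\begin{equation*}
|k_1\rho s^2\hat h(s)-(W_2-W_1)(s)|\le c\eta/\sqrt s.
\end{equation*}
At $s=\alpha$, (\ref{wsep}) yields $|k_1|\rho\le c(\rho^2\bar p+\eta)/p$. At $s=s_0$, where $|\hat h(s_0)|\le\bar p$, it then yields
\begin{align*}
\rho^2s_0p&\le c(\rho^2\bar p+\eta)\,s_0^2/r+c\eta/\sqrt{s_0}\\
&\le c\,c_0\,\rho^2s_0p+c\eta/\sqrt{s_0}.
\end{align*}
Fix $c_0$ so small that $c\,c_0\le1/2$. Then $\eta$ is at least a constant times $\rho^2s_0^{3/2}p=c_0^{5/2}r^4p$.
\end{proof}

\subsection{The minimax excess cost}

We can now state the main result.

\begin{thm}
\label{thmain}
Fix an admissible set $\Omega$, $M>1$, $m\ge1$, $T>0$ and $q\in\{1,2\}$.
\begin{itemize}
\item[(i)] If $\beta(\Omega)T<q\pi$, then
\begin{equation*}
\lim_{\eps\to0}\frac{\log\mathcal{R}_q(\eps)}{\log\eps}=2\,\theta_\Omega(T/q).
\end{equation*}
\item[(ii)] If $\beta(\Omega)T>q\pi$, then $\inf_{\eps\ge0}\mathcal{R}_q(\eps)>0$.
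\end{itemize}
The lower bounds already hold for controllable plants with $Q=I$, $R=I$, $K_0=0$ and $x(0)=0$. Their dimension is $\mathcal{O}(\log^2(1/\eps))$ in (i), and at most five in (ii).
\end{thm}
\begin{proof}
The upper bound on $\mathcal{R}_q(\eps)$ in (i) follows from Theorem~\ref{thup}, since $\vartheta<\theta=\theta_\Omega(T/q)$ is arbitrary.

For the lower bound, take $h$ and $\alpha$ from Lemma~\ref{lemext}. By continuity of $\hat h$, we may move $\alpha$ slightly so that $-\alpha$ is not an exponent. The condition $\bar p^{\,2}\le c_0p$ holds for small $\eps$, because $\theta>0$. Run any learner on the first plant of Lemma~\ref{lemtwo}, from rest and without errors. The resulting record is also a valid record of the second plant, with errors of size at most $\eps$. Thus, the learner can be made to return the same gain for both plants. For one of them, its excess cost is at least $p^2(p/\bar p)^8/c=\eps^{2\theta+o(1)}$.

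For (ii) with $q=2$, choose a real $\alpha_1$ with $-\alpha_1+2\pi i\in\Omega$, and let $h(t)=e^{-\alpha_1t}\sin^2\pi t$. For $q=1$, there are distinct real $\alpha_1,\alpha_2$ with $-\alpha_j+\pi i\in\Omega$. Let $h(t)=-\int_t^\infty f$, where
\begin{equation*}
f(t)=(b_1e^{-\alpha_1t}+b_2e^{-\alpha_2t})\sin\pi t
\end{equation*}
is real, nonzero and has integral zero. In both cases, $h$ is a nonzero exponential sum on $\Omega$ with at most four terms, $h(0)=h'(0)=0$ and $S_q(h)=0$. Choose a real $-\alpha\in\Omega$ that is not an exponent and satisfies $\hat h(\alpha)\neq0$. A small multiple of $h$ meets the assumptions of Lemma~\ref{lemtwo}, and the two plants give identical data.
\end{proof}

In particular, data of type $2$ with interval length $T$ have the same exponent and the same threshold as data of type $1$ with interval length $T/2$. In this precise sense, each integral recorded in \cite{LoMu} is worth one additional sample.

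\section{PRACTICAL CONSIDERATIONS}
\label{secprac}

\subsection{Random errors}

Suppose now that $N$ intervals are available, and that the errors on the columns are independent, with mean zero and expected squared norm at most $1$. Let $\mathcal{R}_q^{\rm st}(N)$ be the infimum of the excess costs that a learner can guarantee with probability $2/3$, for all plants in $\mathcal{P}$, all $|x(0)|\le M$ and all such error distributions.

\begin{thm}
\label{thstat}
In the setting of Theorem~\ref{thmain}, if $\beta(\Omega)T<q\pi$, then
\begin{equation*}
\mathcal{R}_q^{\rm st}(N)=N^{-\theta_\Omega(T/q)+o(1)}.
\end{equation*}
\end{thm}
\begin{proof}
For the upper bound, let $\eps=N^{-1/2}\log^2N$. Repeat the pulse sequence, whose length is $N_0=\mathcal{O}(\log N)$, and average the $\lfloor N/N_0\rfloor$ records. By linearity, the average is a record of the same plant from an initial state of norm at most $c$. Its total expected squared error is at most $cN_0^2/N=o(\eps^2)$. Thus, with probability tending to one, every column error is at most $\eps$. Theorem~\ref{thup} applies with a larger $M$.

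For the lower bound, take the two plants from the proof of Theorem~\ref{thmain}(i) with $\eps=N^{-1/2}\log^{-2}N$, and Gaussian errors with covariance $I/n$. By the chain rule, the Kullback--Leibler divergence between the two laws of the record is at most $Nn\eps^2$, also for adaptive inputs. This tends to zero, since $n=\mathcal{O}(\log^2N)$. By Lemma~\ref{lemtwo}, the sets of gains with excess cost below a level $N^{-\theta_\Omega(T/q)-o(1)}$ are disjoint for the two plants. By Pinsker's inequality, a learner cannot reach the correct set with probability $2/3$ in both cases.
\end{proof}

\subsection{The choice of the interval length}

The exponent is easy to estimate. If $\Omega\subset\{|s|\le a\}$ and $aT<q\pi/2$, then
\begin{equation*}
\theta_\Omega(T/q)\ge1-\frac{2aT}{q\pi}.
\end{equation*}
To see this, let $\tau=T/q$. The map $\zeta=(1-z)/(1+z)$ sends $\mathbb{D}$ to the right half-plane, $0$ to $1$, and $E$ into the half-disk of radius $\tan(a\tau/2)<1$. The harmonic measure of that half-disk at $1$ is $\frac4\pi\arctan(\tan(a\tau/2))=2a\tau/\pi$.

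For lightly damped plants, take the rectangle $\Omega=[-2b,-b]\times[-\beta,\beta]$ with $\beta T<q\pi$. As $b\to0$, the set $E$ approaches an arc of the unit circle, and the exponent tends to $1-\beta T/(q\pi)$. For example, if $\beta T=3\pi/4$, the limiting rates in Theorem~\ref{thstat} are $N^{-1/4}$ from samples and $N^{-5/8}$ from the data of \cite{LoMu}.

\subsection{Efficiency of Algorithm 1}

With the pulse input, Algorithm~1 uses $\mathcal{O}(\log(1/\eps))$ intervals, whatever the value of $n$. Its Riccati and Lyapunov equations have size $\mathcal{O}(\log(1/\eps))$, and Kleinman's iteration for the former can be started at $K_0C_e$. The operations that involve the state dimension are $\mathcal{O}(\log(1/\eps))$ products of $Q$ with a vector and $\mathcal{O}(n\log^2(1/\eps))$ further arithmetic operations. For comparison, the method of \cite{LoMu} uses at least $(n+1)m+n$ intervals and solves a matrix equation of size $n+m$ at each iteration. In return, it recovers $K^*$ itself from exact data, and needs no prior spectral region.

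\section{CONCLUSIONS}
\label{secconc}

For prestabilized plants of unrestricted dimension in the class $\mathcal{P}$, we determined the exponent with which the LQR excess cost under input disturbances depends on the noise in the data. Below the bandwidth threshold, the exponent is given by a harmonic measure and is always smaller than two. Above it, uniform learning is impossible. Integrals of the state act exactly as a doubling of the sampling rate. Below the threshold, ill-conditioning of the data matrix therefore does not prevent near-optimal control, although the quadratic accuracy is lost.

The results are asymptotic. We have not optimized the constants, determined the factor $\eps^{o(1)}$, or treated the boundary case $\beta(\Omega)T=q\pi$. Open-loop experiments on unstable plants are also outside the present analysis.

\end{document}
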